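# A Short Proof of the Approximation Bound for Belief-dependent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\rho$POMDP is a partially observable Markov decision process whose reward $\rho$ is a function of the belief state. Standard solvers apply once a convex $\rho$ is replaced by the maximum of finitely many tangent hyperplanes. Araya-López, Buffet, Thomas and Charpillet proved that, for an $\alpha$-Hölder reward, this replacement costs at most $C\delta^\alpha$, where $\delta$ is the covering radius of the tangency points. We give a proof that uses one inequality between three aligned beliefs, with no lemma and no gradient estimate. It (1) allows twice the original range of $\delta$, and (2) yields an explicit constant, which is asymptotically optimal for every $\alpha<1$.

## 1 Introduction

In tasks such as surveillance or exploration, an agent is rewarded for what it knows. Araya-López *et al.* [1] introduced $\rho$POMDPs to model these tasks, and showed how to solve them through a piecewise linear and convex (PWLC) approximation of the reward. The guarantee for this method rests on their approximation theorem [1, Theorem 4.3], which is the subject of this paper.

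The difficulty lies at the boundary of the belief simplex. There, rewards such as the negative entropy have unbounded slopes, so the tangent at the nearest available point can be a very poor approximation. The proof in [1, Sec. 4.1] projects a belief onto an inner simplex, bounds the distance travelled (Lemma 4.1 there), bounds the gradient on a second inner simplex (Lemma 4.2 there), and combines the two estimates.

Let us look instead for a tangency point of the form $x=(1-t)b+ty$, where $b$ is the belief of interest, $y$ is any belief, and $t$ is small. The tangent at $x$ cannot be much too low at $b$, or it would pass above the reward at $y$. Such a point is easy to find, and nothing else is needed.

Section 2 recalls the model and its convexity property. Section 3 proves the approximation theorem (Sec. 3.1), examines its range and constant (Sec. 3.2), and transfers it to value functions (Sec. 3.3). Section 3.1 can be read alone. The side results are proved in the Appendix.

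## 2 POMDPs with Belief-dependent Rewards

### 2.1 $\rho$POMDP Description

Consider finite sets of states $\mathcal S=\{1,\dots,N\}$, actions $\mathcal A$ and observations $\Omega$, with transition probabilities $T(s,a,s')$ and observation probabilities $O(s',a,o)$. A *belief* is a point of the simplex $\Delta$ of distributions over $\mathcal S$. After action $a$ and observation $o$, the belief $b$ becomes $b^{a,o}$, where

$$Pr(o|a,b)\,b^{a,o}(s')=O(s',a,o)\sum_s T(s,a,s')\,b(s). \tag{1}$$

Given a reward $\rho(b,a)$, a discount factor $\gamma\in[0,1]$ and an initial function $V_0$, the *value functions* are

$$V_n(b)=\max_{a\in\mathcal A}\Big[\rho(b,a)+\gamma\sum_o Pr(o|a,b)\,V_{n-1}(b^{a,o})\Big], \tag{2}$$

where observations of probability zero contribute nothing.

### 2.2 Convexity Property

The following is Theorem 3.1 of [1]. Its proof is a short classical argument going back at least to Åström [2]. We include it for completeness and claim no novelty for it.

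**Theorem 2.1.** *When $V_0$ and every $\rho(\cdot,a)$ are convex, so is every $V_n$. The same holds with "PWLC" in place of "convex". [Proof in Appendix A]*

## 3 Approximating Convex Reward Functions

### 3.1 Approximating $\rho$

We treat one action at a time and omit it from the notation. Let $\Delta$ be the probability simplex on $N\ge2$ states, with center $c=(1/N,\dots,1/N)$. Let $\rho:\Delta\to\mathbb R$ be convex and *$\alpha$-Hölder with constant $K$*, for some $\alpha\in(0,1]$ and $K>0$:

$$|\rho(x)-\rho(y)|\le K\|x-y\|_1^\alpha\qquad\text{for all }x,y\in\Delta.$$

Let $B\subset\Delta$ be a nonempty finite set of points at which $\rho$ has a gradient. The tangent at $x\in B$ and the resulting approximation are

$$\omega_x(b)=\rho(x)+(b-x)\cdot\nabla\rho(x),\qquad \omega_B(b)=\max_{x\in B}\omega_x(b).$$

By convexity, each $\omega_x$ lies below $\rho$. The *density* of $B$ is its covering radius,¹

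$$\delta_B=\max_{b\in\Delta}\,\min_{x\in B}\|b-x\|_1.$$

The construction in [1] chooses a margin $\varepsilon$ with $\delta_B<\varepsilon\le1/N$, so it assumes $\delta_B<1/N$. Its theorem is therefore contained in the last sentence of the following statement.

**Theorem 3.1.** *Suppose that $t=N\delta_B/2<1$. Then, for every $b\in\Delta$,*

$$0\le\rho(b)-\omega_B(b)\le K(N\delta_B)^\alpha\left[1+\Big(\frac{t}{1-t}\Big)^{1-\alpha}\right]. \tag{3}$$

*In particular, if $\delta_B\le1/N$, the error is at most $C\delta_B^\alpha$ with $C=2KN^\alpha$.*

*Proof.* Take $x\in B$ within distance $\delta_B$ of the belief $(1-t)b+tc$. The difference of these two beliefs sums to zero, so each of its entries is at most $\delta_B/2=t/N$ in absolute value. Hence $x\ge(1-t)b$ entrywise, which means that

$$x=(1-t)b+ty\qquad\text{for some }y\in\Delta.$$

The tangent $\omega_x$ is affine, so

$$\rho(x)=(1-t)\,\omega_x(b)+t\,\omega_x(y)\le(1-t)\,\omega_B(b)+t\,\rho(y). \tag{4}$$

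As $\|y-b\|_1\le2$, we have $\|b-x\|_1\le2t$ and $\|y-x\|_1\le2(1-t)$. Therefore

$$\begin{aligned}
0\le\rho(b)-\omega_B(b)&\le\rho(b)-\rho(x)+\frac{t}{1-t}\big(\rho(y)-\rho(x)\big)&&\text{(By Eq. 4)}\\
&\le K(2t)^\alpha+\frac{t}{1-t}\,K\big(2(1-t)\big)^\alpha.&&\text{(By the Hölder condition)}
\end{aligned}$$

This is Eq. 3, whose bracket is at most $2$ when $t\le1/2$. ∎

Differentiability served only to define $\omega_x$. The proof applies unchanged to any affine functions $\omega_x\le\rho$ with $\omega_x(x)=\rho(x)$.

### 3.2 Range and Tightness of the Bound

For $\alpha<1$, a restriction on $\delta_B$ is unavoidable if $C$ is to be independent of $B$. Take $\rho(b)=-b(1)^\alpha$ and $B=\{x\}$, with $x$ an interior point. As $x(1)\to0$, the value $\omega_x(c)$ tends to $-\infty$, although $\delta_B\le2$.

The restriction can be dropped in two cases.

- **Lipschitz rewards.** If $\alpha=1$, difference quotients give $|(b-x)\cdot\nabla\rho(x)|\le K\|b-x\|_1$. The nearest point of $B$ then yields the familiar bound $2K\delta_B$.
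- **A fixed interior point.** Suppose that $B$ contains a point $x$ whose entries are all at least $m>0$. Then $x\ge mb$ for every belief $b$, so the computation above applies with $t=1-m$ and bounds the error by $4Km^{\alpha-1}$. Using this when $\delta_B>1/N$, and Theorem 3.1 otherwise, shows that $C=4Km^{\alpha-1}N^\alpha$ works for every $\delta_B$.

We next ask how much the short proof loses. Fix $N$, $K$ and $\alpha$. Let $E(\delta)$ be the supremum of $\|\rho-\omega_B\|_\infty$ over all rewards as in Sec. 3.1 that are differentiable in the interior of $\Delta$, and all finite sets $B$ of interior points with $\delta_B\le\delta$.

**Proposition 3.2.** *Let $0<\alpha<1$. Then $E(\delta)\ge K(N\delta)^\alpha$ for $0<\delta<2/N$, and $E(\delta)=\infty$ for $\delta>2/N$. [Proof in Appendix B]*

Thus the threshold $2/N$ in Theorem 3.1 cannot be raised. Moreover, the bracket in Eq. 3 tends to $1$ as $t\to0$, so $E(\delta)\sim K(N\delta)^\alpha$ as $\delta\to0$.

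### 3.3 Exact Updates

Suppose that Theorem 3.1 applies to each $\rho(\cdot,a)$ with the same $K$, $\alpha$ and $B$, and that $\delta_B\le1/N$. Let $\hat V_n$ be given by Eq. 2 with each reward replaced by its approximation, starting from $\hat V_0=V_0=0$. By Theorem 2.1, $\hat V_n$ is PWLC.

If $0\le V_{n-1}-\hat V_{n-1}\le d$, then for each action the true bracket in Eq. 2 exceeds the approximate one by an amount in $[0,\,C\delta_B^\alpha+\gamma d]$. The same holds for their maxima, so by induction

$$0\le V_n-\hat V_n\le2K(N\delta_B)^\alpha\sum_{k=0}^{n-1}\gamma^k.$$

For $\gamma<1$, the error is thus at most $2K(N\delta_B)^\alpha/(1-\gamma)$ at every horizon, and also in the infinite-horizon limit. This is the guarantee of [1, Sec. 4.2] with an explicit constant.

## 4 Conclusions

We have proved the approximation theorem for $\rho$POMDPs by writing one tangency point as a mixture of the current belief and another belief. The projection, the two inner simplices, the distance lemma and the gradient lemma are no longer needed, and the resulting bound has the optimal leading term for $\alpha<1$.

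The closest earlier work is that of Araya-López *et al.* [1], to whom the theorem and the idea of moving inward before selecting a tangent are due. Our comparison refers to the argument as laid out in their Sec. 4.1, whose details they defer to a technical report. Our other ingredients are familiar from convex analysis. The shrunken copy $(1-t)b+t\Delta$ is the device used to analyze cutting-plane methods, where it is anchored at a minimizer [3, Sec. 2.1]. Extending a segment to a third point, as in Eq. 4, is the textbook way of proving that convex functions are locally Lipschitz [4, Sec. 10]. Our contribution is to combine the two so that no slope has to be estimated.

We know of no other proof of the general theorem. Satsangi *et al.* [5] and Molloy and Nair [6] invoke the bound from [1]. Satsangi *et al.* [7] bound the error for the negative entropy and a particular family of tangents, while Fehr *et al.* [8] replace convexity by Lipschitz continuity and use different approximators.

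Proposition 3.2 concerns the worst set $B$ of a given density. Points chosen for a specific reward may do much better, and we have not addressed how to choose them.

## Footnotes

¹ The formula for $\delta_B$ in [1] is printed with min and max exchanged, which would give $\delta_B=0$ for every singleton. The covering radius is the quantity that its Lemma 4.1 requires.

## Appendix

### A Proof of Theorem 2.1

Nonnegative combinations and finite maxima preserve both properties. By induction, it suffices to show that $W(b)=Pr(o|a,b)V_{n-1}(b^{a,o})$ inherits each property from $V_{n-1}$.

Let $b=\lambda_1b_1+\lambda_2b_2$ be a convex combination of beliefs, and put $p=Pr(o|a,b)$ and $p_i=Pr(o|a,b_i)$. The right side of Eq. 1 is linear in $b$, so

$$p=\sum_i\lambda_ip_i,\qquad p\,b^{a,o}=\sum_i\lambda_ip_i\,b_i^{a,o},$$

omitting terms with $p_i=0$. If $p>0$, convexity of $V_{n-1}$ with weights $\lambda_ip_i/p$ gives $W(b)\le\sum_i\lambda_iW(b_i)$. If $p=0$, both sides of this inequality vanish.

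If $V_{n-1}$ is PWLC, write $V_{n-1}(b)=\max_{v\in\Gamma}v\cdot b$ with $\Gamma$ finite. Then $W(b)=\max_{v\in\Gamma}v\cdot\big(Pr(o|a,b)\,b^{a,o}\big)$, which by Eq. 1 is a finite maximum of linear functions. ∎

### B Proof of Proposition 3.2

We use a reward whose tangents near the boundary are useless. The function $\varphi(b)=-\frac KN\sum_s b(s)^\alpha$ is convex and $\alpha$-Hölder with constant $K$. Its tangent at an interior point $x$, evaluated at $b$, is

$$-\frac KN\sum_s\big[(1-\alpha)\,x(s)^\alpha+\alpha\,b(s)\,x(s)^{\alpha-1}\big]. \tag{5}$$

For a fixed interior $b$, this tends to $-\infty$ as $x$ approaches the boundary $\partial\Delta$.

Given a finite $D\subset\Delta$ and $\eta\in(0,1)$, form $D_\eta$ by moving each boundary point $z\in D$ to $(1-\eta)z+\eta c$. All points of $D_\eta$ are interior, and $\delta_{D_\eta}\le\delta_D+2\eta$.

*Case $\delta>2/N$.* Every belief is within $2/N$ of $\partial\Delta$, as one sees by transferring its smallest entry to another state. By compactness, some finite $D\subset\partial\Delta$ has $\delta_D<\delta$. With $\rho=\varphi$ and $B=D_\eta$, the error at $c$ tends to infinity as $\eta\to0$.

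*Case $\delta<2/N$.* Fix $\theta\in(0,\delta)$, and put

$$\tau=N\theta/2,\qquad u(b)=1-b(1),\qquad F=\{b\in\Delta\mid u(b)\ge\tau\}.$$

Every belief $b$ is within $\theta$ of $F\cup\partial\Delta$. Indeed, if some entry is at most $\theta/2$, transferring it to another state reaches $\partial\Delta$. Otherwise $u(b)>(N-1)\theta/2$, and transferring mass $\theta/2$ from state 1 to state 2 reaches $F$. By compactness, some finite $D\subset F\cup\partial\Delta$ has $\delta_D<\delta$.

For $q>1$, define

$$g(b)=\frac Kq\,(2\tau)^\alpha\,\big(\max\{0,\,1-u(b)/\tau\}\big)^q.$$

This function is convex and differentiable, and it vanishes on $F$ together with its gradient. It is $\alpha$-Hölder with constant $K$, because

$$|g(b)-g(b')|\le K(2\tau)^\alpha\min\Big\{1,\frac{|u(b)-u(b')|}{\tau}\Big\}\le K\big(2|u(b)-u(b')|\big)^\alpha\le K\|b-b'\|_1^\alpha.$$

Hence $\rho=(1-\lambda)g+\lambda\varphi$ is an admissible reward for each $\lambda\in(0,1)$.

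Take $B=D_\eta$ and fix an interior belief $b$. The unmoved points lie in $F$, so their tangents are at most $\lambda\varphi(b)$ at $b$. At a moved point, the tangent of $g$ is at most $g(b)$ at $b$, so by Eq. 5 the tangent of $\rho$ tends to $-\infty$ at $b$ as $\eta\to0$. For small $\eta$ we thus have $\delta_B\le\delta$ and $\omega_B(b)\le\lambda\varphi(b)$, which gives

$$E(\delta)\ge(1-\lambda)\,g(b).$$

Letting $b\to(1,0,\dots,0)$, $\lambda\to0$, $q\to1$ and $\theta\to\delta$ yields $E(\delta)\ge K(N\delta)^\alpha$. ∎
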